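# CONVERGENCE ESTIMATES FOR GMRES IN THE MAXIMUM NORM AND THE ENTROPY OF COLLECTIVELY COMPACT FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES for strongly convergent, collectively compact discretizations of a nonsingular compact fixed point problem in a Banach space. We assume that the discrete operators are uniformly bounded in the scalar product norm used by GMRES, and that a fixed power of them is uniformly bounded from that norm to the stronger Banach norm. We prove that, on all sufficiently fine meshes, the unmodified GMRES iterates converge r-superlinearly in both norms, uniformly in the mesh and the right hand side. For integral equations in spaces of continuous functions, this is convergence in the maximum norm. The constant in the bound with r-factor $\rho$ is the square root of a covering number of the family, times a power of $\rho$. Weighted shifts show that its logarithm is asymptotically best possible. We derive rates for continuous, Hölder continuous, and a class of weakly singular kernels.

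**Key words.** Integral equations, GMRES iteration, collective compactness, maximum norm, metric entropy

**AMS(MOS) subject classifications.** 65F10, 65J10, 65R20, 47B06

## 1. Introduction.

This paper is about mesh-independent estimates for GMRES [17] applied to discretizations of $u-Ku=f$, where $K$ is compact on a Banach space $X$. Campbell, Ipsen, Kelley, Meyer, and Xue [5, Theorem 1.1] treated collectively compact discretizations that map a discrete scalar product norm $\|\cdot\|_n$ boundedly into $X$, uniformly in $n$. They proved that for each $\rho\in(0,1)$ there is $M_1(\rho)$ such that

$$\|r_l^n\|_n\le M_1(\rho)\rho^l\|r_0^n\|_n \tag{1.1}$$

for all $l$, once $n$ exceeds a threshold depending on $\rho$. We strengthen this theorem in three ways. The estimate holds in the norm of $X$, which GMRES does not minimize. The growth of $M_1(\rho)$ is bounded explicitly and sharply, with one threshold for all $\rho$. Finally, the hypothesis on the scalar product is weakened enough to admit weakly singular kernels.

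The closest result in a stronger norm is that of Kelley and Xue [8], who obtain uniform convergence by smoothing the iterates with an implicit Nyström interpolation. Our estimates need no change to the iterates. The closest quantitative result is Moret's bound [14] by products of singular values in Hilbert space, which Blechta [4] extended to compact perturbations of operators other than the identity. Mesh-independent versions for Galerkin methods are in [3] and [16]. Bounds based on the growth of the resolvent are in [15] and [7], and Vainikko [18] studies GMRES within the theory of discrete convergence. To our knowledge, neither a mesh-independent superlinear estimate for the unmodified iterates in the stronger norm nor a bound for GMRES by covering numbers has been given before.

### 1.1. GMRES.

Let $A$ be a nonsingular linear map on a complex space with a scalar product, taken linear in its first argument. Given $u_0$ and $r_0=f-Au_0$, the $l$th GMRES iterate minimizes the norm of $r_l=f-Au_l$ over $u_0+\operatorname{span}(r_0,\dots,A^{l-1}r_0)$. Thus

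$$r_l=r_0-\Pi r_0,\qquad E=\operatorname{span}(Ar_0,\dots,A^lr_0), \tag{1.2}$$

where $\Pi$ is the orthogonal projection onto $E$.

The usual way to estimate $r_l$ is to compare it with $p(A)r_0$ for a well chosen polynomial with $p(0)=1$. The comparison is valid only in the norm being minimized. For another norm we need information about the polynomial that GMRES actually selects.

### 1.2. Motivating Example.

Let $\Omega\subset\mathbb R^d$ be compact, let $k\in C(\Omega\times\Omega)$, and give $X=C(\Omega)$ the maximum norm. The operator $Ku(x)=\int_\Omega k(x,y)u(y)\,dy$ has Nyström approximations

$$K_nu(x)=\sum_{j=1}^{N_n}k(x,x_j^n)u(x_j^n)w_j^n. \tag{1.3}$$

We take distinct nodes and positive weights, and assume that the quadrature rules converge for every continuous integrand. Then $K_n\to K$ strongly and $\{K_n\}$ is collectively compact [2].

One solves for the nodal values by GMRES, with a scalar product

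$$(U,V)_n=\sum_j\mu_j^nU_j\bar V_j,\qquad \mu_j^n>0,\quad \sum_j\mu_j^n=1. \tag{1.4}$$

We require

$$\chi^2=\sup_n\sum_j (w_j^n)^2/\mu_j^n<\infty. \tag{1.5}$$

This always holds if the $\mu_j^n$ are the normalized quadrature weights. For the Euclidean choice $\mu_j^n=1/N_n$ it is the condition used in [5].

The natural measure of error here is the maximum norm. In the Euclidean case, deducing a maximum norm bound from (1.1) by equivalence of norms costs a factor $N_n^{1/2}$, and mesh independence is lost. We will show that no such factor is needed.

### 1.3. Main Result.

Let $B_X$ be the closed unit ball of $X$.

**Assumption 1.1.**

1. *$X$ is a complex Banach space, $K$ is compact on $X$, and $I-K$ is nonsingular.*
2. *$K_n\to K$ strongly, and $\bigcup_nK_nB_X$ is precompact.*
3. *$K_n=K_n^{SD}P_n$, where $P_n:X\to\mathbb C^{N_n}$ and $K_n^{SD}:\mathbb C^{N_n}\to X$ are linear and $P_n$ is onto.*
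4. *The norms $\|\cdot\|_n$ on $\mathbb C^{N_n}$ come from scalar products, and $\|P_nv\|_n\le\|v\|_X$.*
5. *With $T_n=P_nK_n^{SD}$ and $\|V\|_{X,n}=\inf\{\|v\|_X: P_nv=V\}$, there are an integer $q\ge1$ and a constant $C_1$ such that, for all $n$ and $V$,*
$$\|T_nV\|_n\le C_1\|V\|_n,\qquad \|T_n^qV\|_{X,n}\le C_1\|V\|_n .$$

Item 4 gives $\|V\|_n\le\|V\|_{X,n}$. When $X=C(\Omega)$ and $P_n$ is evaluation at the nodes, $\|V\|_{X,n}=\max_j|V_j|$.

The assumption in [5] includes items 1–4 and the bound $\|K_n^{SD}V\|_X\le C_1\|V\|_n$, which implies item 5 with $q=1$. For the example in §1.2, that bound holds with $C_1=\chi\|k\|_\infty$ by the Cauchy–Schwarz inequality.

By Anselone's theorem [2], items 1 and 2 provide $n_0$ and $M$ such that $I-K_n$ is nonsingular and

$$\|K_n\|\le M,\qquad\|(I-K_n)^{-1}\|\le M\qquad(n\ge n_0). \tag{1.6}$$

Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ in $X$ that cover $\bigcup_nK_nB_X$. Collective compactness says exactly that this number is finite for every $\varepsilon>0$.

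We write $r_l^n$ for the $l$th residual of GMRES applied, in the scalar product $(\cdot,\cdot)_n$, to

$$(I-T_n)V=P_nf. \tag{1.7}$$

Throughout, $\|\cdot\|_*$ denotes either one of $\|\cdot\|_n$ and $\|\cdot\|_{X,n}$, the same on both sides of an inequality.

**THEOREM 1.1.** *Let Assumption 1.1 hold and let $\theta\in(0,1)$. There is a constant $C$, depending only on $\theta,q,C_1,M$, and the function $\mathcal N$, such that*

$$\|r_l^n\|_*\le C\,\rho^{-3q-1}\,\mathcal N(\theta\rho)^{1/2}\,\rho^l\,\|r_0^n\|_* \tag{1.8}$$

*for both norms, all $n\ge n_0$, all $\rho\in(0,1)$, all $l\ge0$, and every initial residual.*

The inverse of $I-T_n$ is uniformly bounded in both norms (§2.1), so the errors satisfy the same estimate with another constant. Like the constant constructed in [5], ours involves the approximating family and $C_1$. No information about eigenvalues or resolvents is used beyond (1.6).

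Since $\rho$ may now depend on $l$, we obtain rates. Let $R_l$ be the supremum of $\|r_l^n\|_*/\|r_0^n\|_*$ over both norms, all $n\ge n_0$, and all $r_0^n\ne0$.

**COROLLARY 1.2.** *Under Assumption 1.1, $R_l^{1/l}\to0$. If $a,\alpha>0$ and $\log\mathcal N(\varepsilon)\le(2\alpha+o(1))(a/\varepsilon)^{1/\alpha}$ as $\varepsilon\to0$, then*

$$\limsup_{l\to\infty}\ l^\alpha R_l^{1/l}\le ae^\alpha. \tag{1.9}$$

For $q=1$ there is also an estimate by singular values. Let $s_1^n\ge s_2^n\ge\cdots$ be those of $I-(I-T_n)^{-1}$ with respect to $(\cdot,\cdot)_n$, continued by zeros. Moret's bound, in the form [4, Lemma 4.3], is $\|r_l^n\|_n\le s_1^n\cdots s_l^n\|r_0^n\|_n$. It carries over to the stronger norm at the price of one iteration and a constant.

**THEOREM 1.3.** *Let Assumption 1.1 hold with $q=1$. For both norms, all $n\ge n_0$, and all $l\ge1$,*

$$\|r_l^n\|_*\le 2MC_1\,s_1^n\cdots s_{l-1}^n\,\|r_0^n\|_*.$$

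These singular values need not decay uniformly in $n$, even under the assumption of [5]; see §3. So Theorem 1.1 does not follow from Moret's bound for $T_n$, even in the norm $\|\cdot\|_n$.

To state optimality, let $M^*(\rho)$ be the infimum of the constants for which (1.1) holds for all $l$, all initial residuals, and all sufficiently large $n$.

**THEOREM 1.4.** *For every positive sequence $s_j$ decreasing to zero, there is a family satisfying Assumption 1.1 with $q=1$, in which $K$ is a Hilbert space operator with singular values $s_j$, and*

$$M^*(\rho)\ge\kappa\,\mathcal N(6\rho)^{1/2}\qquad(0<\rho<1)$$

*for some $\kappa>0$. If $s_j=aj^{-\alpha}$, the hypothesis of Corollary 1.2 holds, (1.9) is an equality, and*

$$\log M^*(\rho)\sim\tfrac12\log\mathcal N(\rho)\qquad(\rho\to0).$$

Thus in (1.8) the exponent $1/2$ cannot be lowered and $\theta$ cannot be taken larger than one. We do not claim that the power $\rho^{-3q-1}$ is optimal.

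In §2 we prove the upper bounds, and in §3 we prove Theorem 1.4. Integral equations are treated in §4.

## 2. Proof of Theorem 1.1.

We first isolate the properties of a single discrete problem that we need (§2.1). We then express the GMRES residual through a determinant and an adjugate (§2.2), and estimate both by comparing volumes (§2.3).

### 2.1. Consequences of Assumption 1.1.

Consider a complex vector space $Z$ with a scalar product norm $\|\cdot\|$ and a second norm $\|\cdot\|_Z\ge\|\cdot\|$, whose closed unit ball is $B$. Let $T$ be linear on $Z$, with $A=I-T$ bijective. Suppose that for some $c\ge1$ and all $v\in Z$,

$$\|Tv\|\le c\|v\|,\quad \|Tv\|_Z\le c\|v\|_Z,\quad\|A^{-1}v\|_Z\le c\|v\|_Z,\quad\|T^qv\|_Z\le c\|v\|, \tag{2.1}$$

and that

$$TB\text{ is covered by }\mathcal N(\varepsilon)\text{ translates of }\varepsilon B\text{ for every }\varepsilon>0. \tag{2.2}$$

**LEMMA 2.1.** *Under Assumption 1.1 and for $n\ge n_0$, these conditions hold for $Z=\mathbb C^{N_n}$, $T=T_n$, the norms $\|\cdot\|_n$ and $\|\cdot\|_{X,n}$, and $c=\max(1,C_1,M)$.*

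*Proof.* Since $T_nP_n=P_nK_n$, we have $(I-T_n)P_n(I-K_n)^{-1}=P_n$. Hence $I-T_n$ is onto, so it is nonsingular, and $(I-T_n)^{-1}P_n=P_n(I-K_n)^{-1}$. Taking infima over preimages under $P_n$ and using (1.6) bounds $T_n$ and $(I-T_n)^{-1}$ by $M$ in the norm $\|\cdot\|_{X,n}$. Item 5 gives the rest of (2.1).

Applying $P_n$ to a cover of $K_nB_X$ gives a cover of $T_nP_nB_X$ by $\mathcal N(\varepsilon)$ translates of $\varepsilon B$. Their union is closed and $P_nB_X$ contains the interior of $B$, so they cover $T_nB$. □

From now on we work in $Z$, and $\|\cdot\|_*$ is either $\|\cdot\|$ or $\|\cdot\|_Z$. Set

$$S=I-A^{-1}=-TA^{-1}.$$

We have $A^{-1}=\sum_{j<q}T^j+A^{-1}T^q$ and $S^q=(-A^{-1})^qT^q$. By (2.1) there is therefore $b\ge1$, depending only on $c$ and $q$, with

$$\|A^{-1}v\|\le b\|v\|,\quad\|Sv\|\le b\|v\|,\quad\|Sv\|_Z\le b\|v\|_Z,\quad\|S^qv\|_Z\le b\|v\|. \tag{2.3}$$

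**LEMMA 2.2.** *For $\eta,\varepsilon>0$, the set $SB$ is covered by $\mathcal N(\eta/c)\mathcal N(\varepsilon)$ translates of $(1+\eta)\varepsilon B$.*

*Proof.* From $A^{-1}=I+TA^{-1}$ we get $A^{-1}B\subset B+cTB$. This set is covered by $\mathcal N(\eta/c)$ translates of $(1+\eta)B$. Apply $-T$ to each translate and use (2.2) again. □

### 2.2. A Formula for the Residual.

Let $l\ge1$ and $r_l\ne0$. Then $r_0,Ar_0,\dots,A^lr_0$ are linearly independent. Indeed, multiplying a dependence relation by a suitable power of $A^{-1}$ would give $r_0\in E$. In particular, the space $E$ in (1.2) has dimension $l$.

For $z\in\mathbb C$ put

$$S(z)=S+zA^{-1}=(zI-T)A^{-1},\qquad G(z)=\Pi S(z)|_E .$$

Thus $G(z)$ maps $E$ to itself. Define

$$p(z)=\det G(z),\qquad y(z)=\operatorname{adj}(G(z))\,\Pi r_0\in E.$$

Both are polynomials in $z$. We will use the formula

$$\det\big(G+\phi(\cdot)w\big)=\det G+\phi(\operatorname{adj}(G)w), \tag{2.4}$$

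valid for any linear map $G$ on $E$, vector $w\in E$, and linear functional $\phi$.

**LEMMA 2.3.** *For every $z\in\mathbb C$,*

$$r_l=p(z)r_0-S(z)y(z). \tag{2.5}$$

*Proof.* Fix $z$ and omit it from $G$, $p$, and $y$. For $1\le j\le l$,

$$S(z)A^jr_0=A^jr_0-(1-z)A^{j-1}r_0 .$$

Hence, for $x\in E$,

$$S(z)x=Jx+\phi(x)r_0, \tag{2.6}$$

where $\phi$ is a linear functional and $J:E\to E$ is triangular with unit diagonal in the basis $Ar_0,\dots,A^lr_0$. Applying $\Pi$ gives $J=G-\phi(\cdot)\Pi r_0$. By (2.4),

$$1=\det J=p-\phi(y).$$

Let $r$ be the right side of (2.5). By (2.6),

$$r=(p-\phi(y))r_0-Jy=r_0-Jy\in r_0+E .$$

Also $\Pi r=p\,\Pi r_0-G\operatorname{adj}(G)\Pi r_0=0$. These two properties characterize $r_l$. □

*Proof of Theorem 1.3.* We may assume $r_l\neq0$. Take $z=0$. The singular values of the compression $G(0)$ do not exceed those of $S$. The norm of its adjugate is the product of its $l-1$ largest singular values. Hence

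$$|p(0)|\le s_1^n\cdots s_l^n,\qquad\|y(0)\|\le s_1^n\cdots s_{l-1}^n\|r_0\|.$$

Since $q=1$, we have $\|Sv\|_*\le\|A^{-1}Tv\|_Z\le MC_1\|v\|$. In particular $s_l^n\le MC_1$. Insert these bounds in (2.5). □

### 2.3. Completion of the Proof.

The next lemma is the volume comparison that Carl and Triebel [6] used to bound eigenvalues by entropy numbers. A related comparison is used for greedy algorithms in [11].

**LEMMA 2.4.** *Let $D\subset Z$ be convex and balanced, and let $D\cap E$ be a bounded neighborhood of zero in $E$. If $L:E\to E$ is linear and $L(D\cap E)$ is covered by $m$ translates of $\rho D$, then $|\det L|\le m^{1/2}\rho^l$.*

*Proof.* Let $F$ be a nonempty intersection of $E$ with one of the translates. Then $F$ is convex and $\frac12(F-F)\subset\rho(D\cap E)$. The Brunn–Minkowski inequality in the $2l$-dimensional real space $E$ gives

$$\operatorname{vol}F\le\operatorname{vol}\tfrac12(F-F)\le\rho^{2l}\operatorname{vol}(D\cap E).$$

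Since $L$ multiplies volumes by $|\det L|^2$, we get $|\det L|^2\le m\rho^{2l}$. □

By Lemma 2.1, Theorem 1.1 is a special case of the following statement.

**PROPOSITION 2.5.** *Assume (2.1) and (2.2), and let $\theta\in(0,1)$. There is $C$, depending only on $\theta,q,c$, and $\mathcal N$, such that for both norms and all $r_0\in Z$, $\rho\in(0,1)$, and $l\ge0$,*

$$\|r_l\|_*\le C\rho^{-3q-1}\mathcal N(\theta\rho)^{1/2}\rho^l\|r_0\|_* .$$

*Proof.* We may assume $l\ge1$, $r_l\ne0$, and $\|r_0\|=1$. Put

$$\hat r=r_l/\|r_l\|,\qquad\varepsilon=\theta\rho,\qquad\eta=(1-\theta)/3 .$$

Then $(1+3\eta)\varepsilon=(2-\theta)\theta\rho\le\rho$.

*Step 1: an enlarged unit ball.* We have no control of $r_0$ or $\hat r$ in the norm $\|\cdot\|_Z$, so we adjoin them to $B$. Let $\Delta$ be the closed unit disk in $\mathbb C$, and set

$$D=B+\sum_{i=0}^{q-1}\big(\Delta S^ir_0+\Delta S^i\hat r\big),\qquad \Gamma=\sum_{i=0}^{q}\big(\Delta S^ir_0+\Delta S^i\hat r\big).$$

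The set $D$ is convex, balanced, and contains $B$. By (2.3), $\|x\|\le b_1=1+2qb^q$ for $x\in D$. So $D\cap E$ is a bounded neighborhood of zero in $E$.

Also by (2.3), $S^qr_0$ and $S^q\hat r$ lie in $bB$. It follows that

$$\Gamma\subset3bD,\qquad SD\subset SB+\Gamma\subset4bD,\qquad A^{-1}D\subset D+SD\subset5bD. \tag{2.7}$$

*Step 2: a determinant estimate.* Let $|z|\le\tau=\eta\varepsilon/(5b)$, and let $\xi\in E$ with $\|\xi\|\le1$. Define $L:E\to E$ by

$$Lx=G(z)x+(x,\xi)\Pi r_0 .$$

By (2.6), $S(z)x$ lies in the orthogonal sum of $E$ and $\operatorname{span}(\hat r)$. Therefore $G(z)x=S(z)x-(S(z)x,\hat r)\hat r$. Since $\Pi r_0=r_0-\|r_l\|\hat r$,

$$Lx=Sx+zA^{-1}x+(x,\xi)r_0-\big[(S(z)x,\hat r)+(x,\xi)\|r_l\|\big]\hat r .$$

Let $x\in D\cap E$. Because $\|S(z)x\|\le2b\|x\|$ and $\|r_l\|\le1$, the coefficients of $r_0$ and $\hat r$ have modulus at most $3bb_1$. Moreover,

$$Sx\in SB+\sum_{i=1}^q\big(\Delta S^ir_0+\Delta S^i\hat r\big),$$

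and $zA^{-1}x\in\eta\varepsilon D$ by (2.7). Hence

$$L(D\cap E)\subset SB+3bb_1\Gamma+\eta\varepsilon D. \tag{2.8}$$

Let $\delta=\eta\varepsilon/(9b^2b_1)<1$. The disk $\Delta$ is covered by at most $(3/\delta)^2$ disks of radius $\delta$, and $\Gamma$ has $2q+2$ summands. So $3bb_1\Gamma$ is covered by at most $(3/\delta)^{4q+4}$ translates of $3bb_1\delta\Gamma$, a set contained in $\eta\varepsilon D$.

Together with Lemma 2.2, this covers the right side of (2.8) by at most

$$m=\mathcal N(\eta/c)\,\mathcal N(\varepsilon)\,(3/\delta)^{4q+4}$$

translates of $(1+3\eta)\varepsilon D\subset\rho D$. Lemma 2.4 now gives

$$|\det L|\le\Lambda:=m^{1/2}\rho^l=C'\rho^{-2q-2}\mathcal N(\theta\rho)^{1/2}\rho^l, \tag{2.9}$$

where $C'$ depends only on $\theta,q,c$, and $\mathcal N(\eta/c)$.

*Step 3: the residual.* We read off the adjugate from a rank one perturbation, as is customary for Fredholm determinants [10]. By (2.4), $\det L=p(z)+(y(z),\xi)$. Taking first $\xi=0$ and then the supremum over $\xi$, we find

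$$|p(z)|\le\Lambda,\qquad\|y(z)\|\le2\Lambda\qquad(|z|\le\tau).$$

Write $p(z)=\sum_jp_jz^j$ and $v(z)=A^{-1}y(z)=\sum_jv_jz^j$. Cauchy's estimates give

$$|p_j|\le\Lambda\tau^{-j},\qquad\|v_j\|\le2b\Lambda\tau^{-j}.$$

Identity (2.5) reads $r_l=p(z)r_0+(T-zI)v(z)$. Comparing coefficients,

$$r_l=p_0r_0+Tv_0,\qquad v_{j-1}=p_jr_0+Tv_j\quad(j\ge1).$$

Repeated substitution yields

$$r_l=\sum_{j=0}^{q-1}p_jT^jr_0+T^qv_{q-1}.$$

For either norm, (2.1) gives $\|T^jr_0\|_*\le c^j\|r_0\|_*$ and $\|T^qv_{q-1}\|_*\le c\|v_{q-1}\|$. Since $\|r_0\|_*\ge1$,

$$\|r_l\|_*\le(qc^q+2bc)\,\tau^{1-q}\Lambda\,\|r_0\|_* .$$

Substituting $\tau=\eta\theta\rho/(5b)$ and (2.9) finishes the proof. □

*Proof of Corollary 1.2.* For fixed $\rho$, (1.8) gives $\limsup R_l^{1/l}\le\rho$. This proves the first claim. For the second, take $\rho=al^{-\alpha}/\theta$ with $l$ large. Then $\mathcal N(\theta\rho)^{1/2}\le e^{(\alpha+o(1))l}$, and so $\limsup l^\alpha R_l^{1/l}\le ae^\alpha/\theta$. Let $\theta\to1$. □

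Proposition 2.5 does not require $Z$ to be finite dimensional. Suppose that item 1 of Assumption 1.1 holds, that $X$ lies in a Hilbert space $H$ with $\|\cdot\|_H\le\|\cdot\|_X$, and that $K$ is bounded on $H$ and $K^q$ is bounded from $H$ to $X$. Take $Z=X$, and let $\mathcal N$ be the covering function of $KB_X$. Then for $f,u_0\in X$, the iterates of GMRES in the scalar product of $H$ converge r-superlinearly in the norm of $X$, with the bound of the proposition.

## 3. Proof of Theorem 1.4.

Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $Ke_{j-1}=s_je_j$. This operator is compact and $I-K$ is injective, hence nonsingular. Let $P_n$ extract the coordinates $0,\dots,n$, put $K_n^{SD}V=K\sum_jV_je_j$, and use the Euclidean scalar product. Assumption 1.1 holds with $q=1$, and the two discrete norms coincide. The closure of $\bigcup_nK_nB_X$ is the ellipsoid $KB_X$, whose semiaxes are the $s_j$.

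Put $\sigma_0=1$ and $\sigma_j=s_1\cdots s_j$. Take $r_0^n=e_0$ and $l\le n$. Then $T_n^je_0=\sigma_je_j$ for $j\le l$, so

$$\|r_l^n\|_n^2=\min_{c_0+\dots+c_l=1}\ \sum_{j=0}^l|c_j|^2\sigma_j^2=\frac{\sigma_l^2}{t_l},\qquad t_l=\sum_{j=0}^l\frac{\sigma_l^2}{\sigma_j^2}. \tag{3.1}$$

Since $t_l=1+s_l^2t_{l-1}$ and $s_l\to0$, the sequence $t_l$ is bounded. Thus for some $\kappa>0$,

$$R_l\ge\kappa\sigma_l,\qquad M^*(\rho)\ge\kappa\sup_l\sigma_l\rho^{-l}. \tag{3.2}$$

We bound $\mathcal N$ by the classical packing argument for ellipsoids [13]. Let $m$ be the number of indices with $s_j>2\rho$, and let $F$ be the section of $KB_X$ by $\operatorname{span}(e_1,\dots,e_m)$. Choose a maximal subset of $F$ whose points are more than $4\rho$ apart. Within that span, the balls of radius $2\rho$ about these points are disjoint and lie in $2F$. By volume there are at most $\prod_{j\le m}(s_j/\rho)^2$ of them.

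Every point of $KB_X$ is within $2\rho$ of $F$, and so within $6\rho$ of a chosen point. Hence $\mathcal N(6\rho)^{1/2}\le\sigma_m\rho^{-m}$, also when $m=0$. With (3.2) this proves the first assertion.

Now let $s_j=aj^{-\alpha}$. We use the following known result [1, Theorem 2 and (8)]; see also [12]. If an ellipsoid in real $\ell^2$ has asymptotically $\nu\varepsilon^{-1/\alpha}$ semiaxes of length at least $\varepsilon$, then the logarithm of its $\varepsilon$-covering number is asymptotic to $\alpha\nu\varepsilon^{-1/\alpha}$. Each complex semiaxis counts twice, so

$$\log\mathcal N(\varepsilon)\sim2\alpha(a/\varepsilon)^{1/\alpha}. \tag{3.3}$$

By Stirling's formula, $\sigma_l^{1/l}\sim ae^\alpha l^{-\alpha}$. Thus (3.2) gives equality in (1.9).

For $l=\lfloor(a/\rho)^{1/\alpha}\rfloor$ we have $\sigma_l\rho^{-l}\ge(l^l/l!)^\alpha=e^{(\alpha+o(1))l}$. Therefore $\log M^*(\rho)\ge(\frac12+o(1))\log\mathcal N(\rho)$. Conversely, (1.8) and (3.3) give

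$$\limsup_{\rho\to0}\frac{\log M^*(\rho)}{\log\mathcal N(\rho)}\le\tfrac12\,\theta^{-1/\alpha}$$

for every $\theta<1$. □

We close this section with the example promised after Theorem 1.3. Let $X\subset H=\ell^2$ have the norm $\|v\|_X^2=\sum_{j\ge1}(j^2|v_{2j-1}|^2+|v_{2j}|^2)$, and let $K=0$. Set $K_ne_{2j-1}=e_{2j}$ for $n<j\le2n$, and let $K_n$ vanish on the other basis vectors. Let $P_n$ extract the first $4n$ coordinates, with the Euclidean scalar product.

Then $K_n$ has norm at most $1/n$ on $X$, and $\|K_n^{SD}V\|_X\le\|V\|_n$. The assumption of [5] is therefore satisfied. But $I-(I-T_n)^{-1}=-T_n$, so $s_1^n=\dots=s_n^n=1$, and Moret's bound shows no decrease during the first $n$ iterations.

## 4. Integral Equations.

In this section $X=C(\Omega)$, $P_n$ is evaluation at the nodes, and $I-K$ is assumed nonsingular. Thus $R_l$ bounds the relative residual in the maximum norm, as well as in the norm that GMRES minimizes.

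### 4.1. Continuous Kernels.

**THEOREM 4.1.** *For the Nyström method of §1.2, with scalar products satisfying (1.4) and (1.5),*

$$R_l^{1/l}=o(l^{-1/2}).$$

*If, in addition, $k$ is Hölder continuous in $x$ with exponent $\gamma\in(0,1]$, uniformly in $y$, then*

$$R_l^{1/l}=O(l^{-1/2-\gamma/d}).$$

*For $d=1$ and every $\gamma\in(0,1)$, the second rate is attained in each of the two norms by some such kernel on $[0,1]$ with the midpoint rule.*

*Proof.* Let $\delta_j$ be the uniform distance from $k$ to the sums of at most $j$ products of a function of $x$ and a function of $y$. Partition $\Omega$ into at most $j$ sets of diameter $O(j^{-1/d})$ and freeze $x$ on each. This shows that $\delta_j\to0$, and that $\delta_j=O(j^{-\gamma/d})$ in the Hölder case.

For a bounded kernel $g$, the matrix $[g(x_i,x_j)w_j]$ has squared Hilbert–Schmidt norm, with respect to (1.4), equal to

$$\sum_{i,j}\mu_i|g(x_i,x_j)|^2w_j^2/\mu_j\le\chi^2\|g\|_\infty^2 .$$

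Hence the singular values of $T_n$ satisfy $\sum_{i>j}s_i(T_n)^2\le\chi^2\delta_j^2$. It follows that $s_i(T_n)\le\chi\,\delta_{\lfloor i/2\rfloor}(2/i)^{1/2}$. By (2.3), $s_i^n\le b\,s_i(T_n)$. Theorem 1.3 and Stirling's formula give both upper bounds.

For the lower bound we use the Hardy–Littlewood series

$$g(t)=\sum_{j\ge1}g_je^{2\pi ijt},\qquad g_j=e^{ij\log j}j^{-1/2-\gamma}.$$

For $0<\gamma<1$ it converges uniformly to a function that is Hölder continuous with exponent $\gamma$ [19, Chapter V, §4]. Let $k(x,y)=g(x-y)e^{2\pi iy}$.

The operator $K$ sends $e^{2\pi i(j-1)x}$ to $g_je^{2\pi ijx}$ for $j\ge1$, and annihilates the negative frequencies. The Fourier coefficients of a solution of $u=Ku$ therefore vanish, by induction. So $I-K$ is nonsingular.

Take $r_0^n=P_n1$, which has norm one in both norms, and fix $l$. Since $T_n^jP_n1=P_nK_n^j1$ and $K_n^j1\to K^j1$ uniformly, the Gram matrix of $r_0^n,\dots,T_n^lr_0^n$ converges to $\operatorname{diag}(\sigma_0^2,\dots,\sigma_l^2)$, where $\sigma_j=(j!)^{-1/2-\gamma}$. As in (3.1),

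$$\lim_{n\to\infty}\|r_l^n\|_n\ge\kappa\,(l!)^{-1/2-\gamma},$$

with $\kappa>0$ independent of $l$. The maximum norm of $r_l^n$ is at least $\|r_l^n\|_n$. □

### 4.2. Weakly Singular Kernels.

Let $\Omega=[0,1]^d$ and $0<\beta<1$. Suppose that, off the diagonal, $k$ is continuous, is continuously differentiable in $x$, and satisfies

$$|k(x,y)|+|x-y|\,|\nabla_xk(x,y)|\le c_0|x-y|^{\beta-d}. \tag{4.1}$$

Divide $\Omega$ into cubes $Q_j$ of side $h=1/n$, with centers $x_j$. We use product integration,

$$K_n^{SD}V(x)=\sum_jV_j\int_{Q_j}k(x,y)\,dy,$$

and the Euclidean scalar product, scaled by $h^d$. For $k=|x-y|^{\beta-d}$ with $\beta\le d/2$, the operator $K$ is not bounded from $L^2$ to $C(\Omega)$, as [5] would require.

**THEOREM 4.2.** *Under these conditions Assumption 1.1 holds for any integer $q>d/(2\beta)$, and*

$$R_l^{1/l}=O(l^{-\beta/d}).$$

*Proof.* Split the integral of $|k(x,y)-k(x',y)|$ over $y$ at $|y-x|=2|x-x'|$. By (4.1), both parts are $O(|x-x'|^\beta)$. Thus $K$ maps the unit ball of $L^\infty$ into a bounded subset of the Hölder space $C^\beta(\Omega)$.

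Now $K_nv$ is the image under $K$ of the piecewise constant interpolant of $v$. Items 1–4 follow. Bounded subsets of $C^\beta(\Omega)$ have logarithmic covering numbers $O(\varepsilon^{-d/\beta})$ in the maximum norm [9], so $\log\mathcal N(\varepsilon)=O(\varepsilon^{-d/\beta})$.

For item 5, (4.1) gives

$$|(T_n)_{ij}|\le Ch^d(h+|x_i-x_j|)^{\beta-d}.$$

Give each point of $h\mathbb Z^d$ the mass $h^d$. The function $(h+|x|)^{\beta-d}$, restricted to $|x|\le\sqrt d$, is bounded in $\ell^t$ uniformly in $h$ whenever $t\ge1$ and $t(d-\beta)<d$. By Young's inequality, $T_n$ is uniformly bounded from $\ell^{p_1}$ to $\ell^{p_2}$ whenever

$$0\le1/p_1-1/p_2<\beta/d .$$

In particular it is uniformly bounded on $\ell^2$. Lowering the reciprocal exponent from $1/2$ to $0$ in $q$ equal steps shows that $T_n^q$ is uniformly bounded from $\ell^2$ to $\ell^\infty$. Corollary 1.2 with $\alpha=\beta/d$ gives the rate. □
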